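# ADAM UNDER BOUNDED VARIANCE: THE EXACT PRICE OF CONFIDENCE AND HOW TO REMOVE IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A high-probability bound states how much accuracy an optimizer gives up for reliability. Write $\Lambda=\log(e/\delta)$, where $\delta$ is the failure probability. For unclipped Adam under bounded variance, Anonymous (2026) bound the average squared gradient by $\mathcal O(\Lambda^4/\sqrt T)$ with parameters independent of $\delta$, and by $\mathcal O(\Lambda^2/\sqrt T)$ when $\Lambda\lesssim\sqrt T$. We determine the true dependence under the same assumptions. With offset $\epsilon$ and parameters independent of $\delta$, the worst-case order is $(1+\Lambda/\epsilon^2)/\sqrt T$ for $\Lambda\le T^{1/4}\log T$. A fixed offset therefore costs exactly one logarithm. A growing offset removes it: Adam then attains $\mathcal O(1/\sqrt T)$ with probability $1-T^{-T^{1/4}}$. For a fixed offset we also find the exact order for all $\Lambda\le T$, and we replace the factor $\Lambda^4$ by $\Lambda^2/\log^2(e\Lambda)$ for every $T$ and $\delta$. Lower bounds show that retuning the memory and learning rate cannot improve this factor.

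## 1 INTRODUCTION

An optimizer is often run only once, so the tail of its error matters. In smooth nonconvex optimization with bounded noise variance, the benchmark for the average squared gradient after $T$ steps is $T^{-1/2}$ (Ghadimi & Lan, 2013). We study how much Adam (Kingma & Ba, 2015) loses against this benchmark when it may fail with probability at most $\delta$.

With $\beta_2=1-1/T$ the loss is $\delta^{-1/2}$ up to logarithms (Jin et al., 2026a;b). Anonymous (2026) showed that memory of order $\sqrt T$ makes it polylogarithmic. Their factor is $\Lambda^4$ in general, $\Lambda^2$ when $\Lambda\lesssim\sqrt T$, and $\sqrt\Lambda$ if the parameters are tuned to $\delta$. They prove no lower bounds. This leaves a question:

*How much of the confidence factor is really paid by Adam, and can it be avoided without knowing $\delta$?*

**Contribution.** For a rule independent of $\delta$ and $\Lambda\le T^{1/4}\log(eT)$, we prove that with probability at least $1-\delta$,

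$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2=\mathcal O\left(\frac{1+\Lambda/\epsilon^2}{\sqrt T}\right).\tag{1}$$

The bound is attained, and its constant stays uniform as the offset grows (Theorem 1). At a fixed offset it applies to the very parameters of Anonymous (2026). At $\epsilon=T^{1/4}$ it has no confidence factor, so it also improves on their rate with $\delta$ known. Even at a fixed offset, only $\mathcal O(\Lambda\sqrt T)$ iterates are responsible for the logarithm (Proposition 1). Theorem 2 gives matching bounds at higher confidence and for shorter memories. Theorem 3 shows that other choices of memory and learning rate do no better.

## 2 PRELIMINARIES

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_0$. The history before query $t$ is $\mathscr F_{t-1}$, the returned gradient $g_t$ is $\mathscr F_t$-measurable, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$.

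### 2.1 Adaptive moment estimation (Adam)

Starting from $M_{-1}=0$ and $V_{-1}=v\mathbf 1$ with $v\ge0$, Adam performs the coordinatewise updates

$$M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\quad V_t=\beta_2V_{t-1}+(1-\beta_2)g_t^2,\quad x_{t+1}=x_t-\frac{\gamma M_t}{\sqrt{V_t}+\epsilon}.\tag{2}$$

Fix $\beta_1\in[0,1)$ and an arbitrary $\epsilon_0>0$. A *tuning* is a deterministic triple $(\beta_2,\gamma,\epsilon)$, constant during the run, with $\max\{\beta_1,1/2\}\le\beta_2<1$, $\gamma>0$ and $\epsilon\ge\epsilon_0$. A *fixed offset* means $\epsilon=\epsilon_0$.

### 2.2 Technical assumptions

Fix $\Delta_0,L,\sigma>0$.

**Assumption 1 (Finite lower bound).** We have $f\ge f_\star$ and $f(x_0)-f_\star\le\Delta_0$.

**Assumption 2 (Lipschitz gradient).** The map $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Conditional variance).** Almost surely, $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

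**Stationarity and notation.** Put $\mathcal G_T=T^{-1}\sum_{t<T}\|\nabla f(x_t)\|^2$. The worst-case quantile of a tuning is

$$Q_T(\delta)=\inf\{r:\ \mathbb P(\mathcal G_T>r)\le\delta\text{ for every instance satisfying Assumptions 1–3}\}.$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,L,\Delta_0,\sigma,\beta_1,v,\epsilon_0$ and two fixed tuning coefficients $a,b>0$.

## 3 MAIN RESULTS

### 3.1 The three scales of a tuning

Define

$$\theta=1-\beta_2,\qquad \eta=\gamma/\epsilon,\qquad \nu=\theta/\epsilon^2.\tag{3}$$

Informally, $\eta$ is the effective learning rate, and normalization damps samples larger than $\nu^{-1/2}$. This damping creates a squared bias of order $\nu$. A sample of size $\delta^{-1/2}$ stalls the method for about $\Lambda/\theta$ steps, which costs $\Lambda/(\theta T)$. A fixed offset ties $\theta$ to $\nu$, so the two costs compete. A larger offset allows faster forgetting at the same bias.

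### 3.2 Convergence rate of Adam

**Theorem 1 (Parameters independent of $\delta$).** *Consider a tuning with*

$$1-\beta_2=\frac{a\epsilon^2}{\sqrt T},\qquad \gamma=\frac{b\epsilon}{a\sqrt T},\qquad 32Lb\le a^2\epsilon^2.\tag{4}$$

*For every $\delta\le1/2$ with $\Lambda\le T^{1/4}\log(eT)$,*

$$Q_T(\delta)\asymp\frac{1+\Lambda/\epsilon^2}{\sqrt T}.$$

Taking $a=b=1-\beta_2$ and $\epsilon_0=1$ gives a rule that uses nothing but the horizon.

**Corollary 1 (No confidence factor).** *Fix $\beta_2\in[\max\{\beta_1,1/2\},1)$, and take $\epsilon=T^{1/4}$ and $\gamma=T^{-1/4}$. Under Assumptions 1–3, for $T\ge\max\{2,(32L/(1-\beta_2))^2\}$,*

$$\mathbb P\big(\mathcal G_T\le C/\sqrt T\big)\ge1-T^{-T^{1/4}}.$$

At a fixed offset the logarithm comes from few iterates, and Adam's own accumulator identifies a set of good ones.

**Proposition 1 (Where the cost is paid).** *Under Assumptions 1–3 and the hypotheses of Theorem 1, both of the following hold with probability at least $1-\delta$.*

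1. *We have $\max_{t<T}\|\nabla f(x_t)\|\le C$, and some set $\mathcal B$ of at most $C\Lambda\sqrt T/\epsilon^2$ indices satisfies $T^{-1}\sum_{t\notin\mathcal B}\|\nabla f(x_t)\|^2\le C/\sqrt T$.*
2. *The mean of $\|\nabla f(x_t)\|^2$ over the $\lceil T/4\rceil$ indices with the smallest $\|V_{t-1}\|_1$ is at most $C/\sqrt T$.*

By Cauchy–Schwarz, the average unsquared gradient norm is then at most $C(T^{-1/4}+\Lambda/\sqrt T)$. It has no confidence factor for $\Lambda\le T^{1/4}$, even at a fixed offset.

### 3.3 Higher confidence and parameters depending on $\delta$

Call a tuning *balanced* if

$$\nu\ge a/\sqrt T,\qquad \eta=b/(\nu T),\qquad L\eta\le\theta/32.\tag{5}$$

Rule (4) is the case $\nu=a/\sqrt T$. Both rules (B.6) and (B.8) of Anonymous (2026) are balanced at any fixed offset. In their notation, $a=c_{\beta_2}/\epsilon^2$, $b=c_{\beta_2}c_\gamma\min\{\epsilon,\sqrt{L\Delta_0}\}/(L\epsilon^3)$, and $L\eta/\theta\le c_\gamma/c_{\beta_2}\le2^{-22}$. Set

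$$\omega=\max\Big\{1,\log\frac1\nu\Big\},\quad s=\frac{\Lambda}{\nu T\omega},\quad \alpha=\min\Big\{1,\frac\Lambda{\theta T}\Big\},\quad \Phi=(\nu+\alpha)\Big(1+\frac{\min\{s,s^2\}}\nu\Big).\tag{6}$$

**Theorem 2 (Exact quantiles).** *There is a constant $s_0\in(0,1]$ such that every balanced tuning satisfies the following.*

1. *If $s\le s_0$, then $Q_T(\delta)\le C\Phi$. At a fixed offset this holds for all $0<\delta<1$.*
2. *If $\delta\le1/2$ and $\Lambda\le T$, then $Q_T(\delta)\ge c\Phi$.*

**Corollary 2 (Every horizon and confidence level).** *At a fixed offset, rule (4) gives, for all $0<\delta<1$,*

$$Q_T(\delta)\le\frac{C\Lambda^2}{\sqrt T\,\log^2(e\Lambda)}.$$

### 3.4 Comparison of confidence dependence

The table evaluates Theorem 2 for large $T$ and $\delta\le1/2$. Range endpoints are understood up to constants.

| Tuning | Range of $\Lambda$ | Anonymous (2026) | Exact order |
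|---|---|---|---|
| Fixed offset, independent of $\delta$ | up to $T^{1/4}\log T$ | $\Lambda^2/\sqrt T$ | $\Lambda/\sqrt T$ |
| | $T^{1/4}\log T$ to $\sqrt T$ | $\Lambda^2/\sqrt T$ | $\Lambda^3/(T\log^2T)$ |
| | $\sqrt T$ to $\sqrt T\log T$ | $\Lambda^4/\sqrt T$ | $\Lambda^2/(\sqrt T\log^2T)$ |
| | $\sqrt T\log T$ to $T$ | $\Lambda^4/\sqrt T$ | $\Lambda/\log T$ |
| Fixed offset, tuned to $\delta$ | up to $T$ | $\sqrt{\Lambda/T}$ | $\sqrt{\Lambda/T}$ |
| Corollary 1 | up to $T^{1/4}\log T$ | not covered | $1/\sqrt T$ |

The last theorem does not assume that the tuning is balanced.

**Theorem 3 (Lower bounds for every tuning).**

1. *For every tuning, $T\ge2$ and $\delta\le T^{-3}$,*
$$Q_T(\delta)\ge c\min\Big\{1,\frac{\Lambda}{\epsilon^2T\,Q_T(1/2)}\Big\}\quad\text{and}\quad Q_T(\delta)\ge c\min\Big\{1,\frac1\epsilon\sqrt{\frac\Lambda T}\Big\}.$$
2. *Suppose tunings with a fixed offset, chosen independently of $\delta$, satisfy $Q_T(\delta)\le F(\Lambda)/\sqrt T$ for all $T,\delta$ and a finite function $F$. Then $F(\Lambda)=\Omega(\Lambda^2/\log^2\Lambda)$ as $\Lambda\to\infty$.*

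So every tuning with median error $\mathcal O(T^{-1/2})$ pays the confidence term in (1) once $\delta\le T^{-3}$. At a fixed offset, the factor $\sqrt\Lambda$ is optimal when $\delta$ is known and unattainable when it is not. The factor in Corollary 2 is the smallest one valid at all horizons.

## 4 PROOF SKETCH

**Step 1 (The resting point).** Let $y_t$ be the point at which Adam would stop if all samples from time $t$ on were zero. This sequence follows a predictably preconditioned gradient method with bias $\mathcal O(\sqrt\nu)$ on bounded gradients and jumps $\mathcal O(\eta/\sqrt\nu)$. Accumulator decay causes no error, so the estimates are uniform in the offset (Lemma A.1).

**Step 2 (Localization).** The conditional variance of the objective increment is much smaller than its descent term. We can therefore use an exponential tilt of $\omega/4$ divided by the largest jump. Under (4), the objective gap stays bounded by a constant up to $\Lambda=T^{1/4}\log T$ (Lemma A.2).

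**Step 3 (Conversion with an arbitrary cap).** One supermartingale compares capped gradients at times with large accumulators to those at the remaining times (Lemma A.3). A cap proportional to $1/\Lambda$ isolates the exceptional iterates.

**Step 4 (The far tail).** When gradients exceed $\nu^{-1/2}$, we group the steps by the logarithm of the accumulator and bound the normalized energy of each group pathwise (Lemma A.4).

**Step 5 (Lower bounds).** Recurrent spikes create bias, and one large spike creates a stall. A train of spikes followed by a stall gives the second factor of $\Phi$ (Lemmas A.5–A.7). All instances are convex and one-dimensional, with i.i.d. additive noise.

## 5 RELATED WORK

The closest work is Anonymous (2026). From it we take stopping by objective height, the division into high and low accumulators, and the product of accumulator excess with a capped displacement. Lemma A.3 is a simplified form of that potential with a free cap. The resting point refines the usual auxiliary sequences for momentum, such as that of Wang et al. (2023). Logarithmic telescoping of normalized energy appears in Défossez et al. (2022) and Jin et al. (2026a). The exponential argument in Lemma A.2 follows Freedman (1975).

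Our lower bounds build on known mechanisms. Drift in the wrong direction is due to Reddi et al. (2018). Kim (2026) uses spikes of probability $1-\beta_2$, on the objective we also use, to bound the average gradient norm below by a multiple of $\sqrt{1-\beta_2}$ for $\beta_1=0$ and restricted learning rates. For $\beta_2=1-1/T$, Jin et al. (2026b) stall Adam with one spike, and Jin et al. (2026c) combine uphill shocks with a stall to obtain sharp rates in expectation.

Under sub-Gaussian noise, confidence enters the SGD rate only in a lower-order term (Liu et al., 2023). Under heavy tails, logarithmic confidence is usually obtained by clipping (Nguyen et al., 2023), whose resemblance to adaptive normalization was noted by Zhang et al. (2020). A cost of not knowing $\delta$ also arises in mean estimation (Devroye et al., 2016).

## 6 CONCLUSION

At the rate $T^{-1/2}$ and for $\Lambda\le T^{1/4}\log T$, Adam's confidence factor is exactly $1+\Lambda/\epsilon^2$. It disappears if the offset grows or if the output is selected by the accumulator. Unlike Anonymous (2026), we do not track how the constants depend on the dimension or on a vanishing offset. The offset in Corollary 1 is far larger than common defaults, and our lower bounds concern Adam with constant parameters.

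## A PROOFS OF LEMMAS AND THEOREMS

### A.1 Proof framework

Sections A.2–A.4 prove the upper bounds and assume (5). In particular,

$$\eta\le C\nu,\qquad \nu\le C\theta,\qquad 1/\nu\le C\sqrt T.$$

Section A.5 proves the lower bounds, and Section A.6 assembles the results. The constant $\nu_0\le1/e$ is decreased finitely many times. For $\nu\le\nu_0$ we have $e^\omega=1/\nu$.

We use two standard facts. First, $\|\nabla f\|^2\le2L(f-f_\star)$. Second, if $X_t$ is adapted and $\mathbb E_te^{X_t}\le1$, then Markov's inequality gives $\mathbb P(\sum_{t<T}X_t>u)\le e^{-u}$. This also holds for sums over a predictable set of times.

Write $h_t=\nabla f(x_t)$ and $\xi_t=g_t-h_t$. Coordinatewise, put

$$z_t=\sqrt{V_t}/\epsilon,\qquad \bar z_t=\sqrt{\beta_2}\,z_{t-1},\qquad u_t=g_t/(1+z_t).$$

Then $z_t^2=\bar z_t^2+\nu g_t^2$, $|u_t|\le\min\{|g_t|,\nu^{-1/2}\}$, and $x_{t+1}=x_t-\eta M_t/(1+z_t)$.

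### A.2 Local control of the Adam trajectory

Define the function $S$ and the predictable quantities $P_t,y_t,q_t$ by

$$S(z)=(1-\beta_1)\sum_{j\ge0}\frac{\beta_1^j}{1+\beta_2^{j/2}z},\quad P_t=S(\bar z_t),\quad y_t=x_t-\frac{\eta\beta_1}{1-\beta_1}P_tM_{t-1},\quad q_t=\nabla f(y_t).$$

Thus $y_0=x_0$. Let $\Delta y_t=y_{t+1}-y_t$. Termwise comparison, using $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$, gives for $z,z'\ge0$

$$\frac1{1+z}\le S(z)\le\min\Big\{1,\frac2{1+z}\Big\},\qquad |S(z)-S(z')|\le S(z')\frac{|z-z'|}{1+z}.\tag{A.1}$$

**Lemma A.1 (Increments of the resting point).** *On every path,*

$$\|x_t-y_t\|+\|\Delta y_t\|\le C\eta/\sqrt\nu\le C\sqrt\nu.\tag{A.2}$$

*In each coordinate,*

$$|\Delta y_t+\eta S(z_t)g_t|\le C\eta\sqrt\nu\,u_t^2,\qquad |\Delta y_t|\le C\eta|u_t|,\tag{A.3}$$

$$\begin{gathered}|\mathbb E_t\Delta y_t+\eta P_tq_t|\le C\eta P_t\sqrt\nu\,(1+q_t^2),\\ \mathbb E_t(\Delta y_t)^2\le C\eta^2P_t^2(1+q_t^2),\qquad \operatorname{Var}_t(\Delta y_t)\le C\eta^2P_t^2.\end{gathered}\tag{A.4}$$

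*Proof.* Fix a coordinate. Unrolling (2) and applying Cauchy–Schwarz gives

$$M_t^2\le\frac{(1-\beta_1)^2}{\theta}\sum_{j\ge0}\Big(\frac{\beta_1^2}{\beta_2}\Big)^jV_t\le\frac{V_t}\theta=\frac{z_t^2}\nu$$

for every sample sequence. With (A.1) and $z_{t-1}\le\sqrt2\,\bar z_t$, this bounds $|x_t-y_t|$ as claimed.

The identity $S(z)=\frac{1-\beta_1}{1+z}+\beta_1S(\sqrt{\beta_2}z)$ gives $y_{t+1}=x_t-\frac\eta{1-\beta_1}M_tS(z_t)$. Therefore

$$\begin{aligned}\Delta y_t&=-\eta P_tg_t-\frac{\eta}{1-\beta_1}M_t\big(S(z_t)-S(\bar z_t)\big)\\&=-\eta S(z_t)g_t-\frac{\eta\beta_1}{1-\beta_1}M_{t-1}\big(S(z_t)-S(\bar z_t)\big).\end{aligned}$$

Note that $z_t(z_t-\bar z_t)\le\nu g_t^2$. By (A.1), the last term on the second line is at most

$$\frac{C\eta}{\sqrt\nu}\frac{\bar z_t}{1+\bar z_t}\frac{z_t-\bar z_t}{1+z_t}\le\frac{C\eta}{\sqrt\nu}\frac{z_t(z_t-\bar z_t)}{(1+z_t)^2}\le C\eta\sqrt\nu\,u_t^2$$

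in absolute value. Since $\sqrt\nu|u_t|\le1$, this proves (A.3) and (A.2).

Likewise, the first line reads $\Delta y_t=-\eta P_t(g_t+e_t)$ with

$$|e_t|\le C\sqrt\nu\,g_t^2/(1+z_t)\le C\min\{|g_t|,\sqrt\nu g_t^2\}.$$

The first two bounds in (A.4) follow from $|h_t-q_t|\le C\sqrt\nu$ and $\mathbb E_tg_t^2\le\sigma^2+h_t^2$.

Finally, let two values $g,g'$ of the current sample produce $(M,z)$ and $(M',z')$. Then $|z-z'|\le\sqrt\nu|g-g'|$, so

$$|MS(z)-M'S(z')|\le S(z')|M-M'|+|M||S(z)-S(z')|\le2P_t|g-g'|.$$

Thus $\Delta y_t$ is a $C\eta P_t$-Lipschitz function of $g_t$, which gives the variance bound. ∎

Summing (A.2) and using $T\eta=b/\nu$ gives the pathwise estimate

$$\max_{t\le T}\|h_t\|^2\le C\nu^{-3}.\tag{A.5}$$

For a height $H$, put $\tau=\inf\{t:f(y_t)-f_\star>H\}$. Also let $\mathcal E_t=\sum_iP_{t,i}q_{t,i}^2$.

**Lemma A.2 (Height and preconditioned energy).** *There are constants $C_1\ge1$ and $s_0\in(0,1]$ with the following property. If $\nu\le\nu_0$, $s\le s_0$ and $H=C_1(1+s^2/\nu)$, then with probability at least $1-e^{-2\Lambda}$,*

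$$\tau>T,\qquad \sum_{t<T}\mathcal E_t\le4H/\eta.$$

*Proof.* First consider any $1\le H\le c_1/\nu$. For $t<\tau$ we have $\|q_t\|^2\le2LH$. If $c_1$ is a small constant, (A.4) gives

$$|\mathbb E_t\Delta y_{t,i}+\eta P_{t,i}q_{t,i}|\le\eta P_{t,i}\big(|q_{t,i}|/4+C\sqrt\nu\big).\tag{A.6}$$

Smoothness gives $f(y_{t+1})-f(y_t)\le Y_t:=\langle q_t,\Delta y_t\rangle+\frac L2\|\Delta y_t\|^2$. By (A.6), Lemma A.1, $P_{t,i}\le1$ and Young's inequality,

$$\begin{aligned}\mathbb E_tY_t&\le-\tfrac58\eta\mathcal E_t+C\eta\nu+C\eta^2(1+\mathcal E_t)\le-\tfrac12\eta\mathcal E_t+C\eta\nu,\\ \operatorname{Var}_tY_t&\le C\eta^2\mathcal E_t+C\nu\,\mathbb E_t\|\Delta y_t\|^2\le C\eta^2(\mathcal E_t+\nu).\end{aligned}$$

By (A.2), $|Y_t-\mathbb E_tY_t|\le B:=C_2\eta\sqrt{H/\nu}$, where $C_2\ge1$ does not depend on $H$.

Take $\lambda=\omega/(4B)$. Then $\lambda\eta e^{\lambda B}\le\omega\nu^{1/4}$, which is as small as needed for $\nu\le\nu_0$. From $e^x\le1+x+x^2e^{|x|}$ we get

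$$\log\mathbb E_te^{\lambda Y_t}\le\lambda\mathbb E_tY_t+\lambda^2e^{\lambda B}\operatorname{Var}_tY_t\le\lambda\big(-\tfrac14\eta\mathcal E_t+C\eta\nu\big).$$

Put $n=\tau\wedge T$. With probability at least $1-e^{-2\Lambda}$,

$$f(y_n)-f_\star+\frac\eta4\sum_{t<n}\mathcal E_t\le\Delta_0+Cb+\frac{2\Lambda}\lambda=\Delta_0+Cb+8C_2b\,s\sqrt{H/\nu}.$$

For $H=C_1(1+s^2/\nu)$ with $C_1$ large, the right side is at most $H$. This excludes $\tau\le T$ and bounds the energy. Finally choose $\nu_0,s_0$ with $C_1(\nu_0+s_0^2)\le c_1$, so that $H\le c_1/\nu$. ∎

### A.3 Conversion to ordinary squared gradients

Keep the setting of Lemma A.2. Choose a deterministic $K\le CH$ with $K\ge dv$ and $\mathbb E_t\|g_t\|^2\le K/16$ for $t<\tau$. Put $N_t=\|V_{t-1}\|_1/K$. Call $t$ *low* if $N_t\le1$ and *high* otherwise. Time $0$ is low. Let $\pi(t)$ be the last low time not exceeding $t$. For a deterministic cap $R>0$ and a large constant $A$, define

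$$r_t=\min\big\{R,\ A\nu+\|q_{\pi(t)}\|^2+L^2\|y_t-y_{\pi(t)}\|^2\big\}.$$

If $r_t<R$, then smoothness and (A.2) give $\|q_t\|^2\le2r_t$ and $\|h_t\|^2\le Cr_t$.

**Lemma A.3 (High times against low times).** *For each $R>0$, with probability at least $1-e^{-2\Lambda}$,*

$$\sum_{t<\tau\wedge T,\ t\text{ high}}r_t\le\sum_{t<\tau\wedge T,\ t\text{ low}}r_t+\frac{16R\Lambda}\theta.$$

*Proof.* Let $t<\tau$. Define $r_t^+$ like $r_t$, with $y_{t+1}$ in place of $y_t$ and the same $\pi(t)$. We claim that

$$r_t^+\le2r_t,\qquad \mathbb E_tr_t^+\le(1+\theta/4)r_t.\tag{A.7}$$

Both are clear if $r_t=R$, so assume $r_t<R$. The first follows from $2L^2\|\Delta y_t\|^2\le A\nu$. For the second, (A.6) gives $\|\mathbb E_t\Delta y_t\|\le\eta(\frac54\|q_t\|+C\sqrt\nu)\le2\eta\sqrt{r_t}$ when $A$ is large. Expanding the square gives

$$\mathbb E_tr_t^+-r_t\le4L\eta\,r_t+C\eta^2(1+r_t)\le\tfrac18\theta r_t+C\theta\nu(1+r_t)\le\tfrac14\theta r_t.$$

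Here we used (5), $r_t\ge A\nu$ and $\nu\le\nu_0$.

Set $U_t=(N_t-\beta_2)r_t\mathbf 1\{N_t>1\}$. If $t+1$ is high, then $r_{t+1}=r_t^+$. Also

$$N_{t+1}-\beta_2=\beta_2(N_t-1)+\theta\|g_t\|^2/K.$$

Hence $U_{t+1}\le\beta_2(N_t-1)_+r_t^++2\theta r_t\|g_t\|^2/K$ in all cases, and (A.7) yields

$$\mathbb E_tU_{t+1}\le(1-\tfrac34\theta)(N_t-1)_+r_t+\tfrac18\theta r_t.$$

Let $Z_t=1+U_t/R$. At a low time $Z_t=1$, so $\mathbb E_tZ_{t+1}\le Z_te^{\theta r_t/(8R)}$. At a high time $U_t=(N_t-1+\theta)r_t$, so $\mathbb E_tU_{t+1}\le U_t-\frac34\theta N_tr_t$. Since $Z_t\le2N_t$ there, $\mathbb E_tZ_{t+1}\le Z_te^{-\theta r_t/(8R)}$. Thus

$$Z_n\exp\Big(\frac\theta{8R}\Big[\sum_{t<n,\ \text{high}}r_t-\sum_{t<n,\ \text{low}}r_t\Big]\Big),$$

stopped at $\tau$, is a nonnegative supermartingale starting at one. Markov's inequality and $Z_n\ge1$ finish the proof. ∎

Put $\Gamma=\nu H(1+\sqrt H/\epsilon)$. At low times $1/P_{t,i}\le1+\sqrt K/\epsilon$. On the event of Lemma A.2, therefore,

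$$\sum_{t<T,\ t\text{ low}}\big(A\nu+\|q_t\|^2\big)\le C\Gamma T.\tag{A.8}$$

Apply Lemma A.3 with $R=\Gamma\theta T/\Lambda$. On the intersection of the two events, $\sum_{t<T}r_t\le C\Gamma T$. Let $\mathcal B=\{t<T:r_t=R\}$. With probability at least $1-2e^{-2\Lambda}$ we obtain

$$|\mathcal B|\le\frac{C\Lambda}\theta,\qquad \sum_{t<T,\ t\notin\mathcal B}\|h_t\|^2\le C\Gamma T,\qquad \max_{t<T}\|h_t\|^2\le CH.\tag{A.9}$$

### A.4 Height control in the far tail

**Lemma A.4.** *At a fixed offset, $\max_{t<T}\|h_t\|^2\le C(1+s)/\nu$ with probability at least $1-\delta$.*

*Proof.* Here $\theta\asymp\nu$. By (A.5) we may assume $\nu\le\nu_0$ and $s\le\nu^{-2}$. Set

$$k=\nu T+d\Lambda/\omega,\qquad J=\sqrt{Tk},\qquad H=C_3\eta^2J^2=C_3b^2(1+ds)/\nu.$$

Then $k\le CT^2$. The constant $C_3\ge1$ is chosen last, and the estimates below do not depend on it. Let $n=\tau\wedge T$, and let $G=C\sqrt H\ge\sqrt H$ bound $\|h_t\|$ for $t<n$. Smoothness, (A.2) and $T\eta^2/\nu\le C/\nu$ give

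$$f(y_n)-f_\star\le C/\nu+\sum_i\sum_{t<n}h_{t,i}\Delta y_{t,i}.$$

We show that for each $i$, except with probability $2e^{-d\Lambda}$,

$$\sum_{t<n}h_{t,i}\Delta y_{t,i}\le C(\eta GJ+1/\nu).\tag{A.10}$$

This suffices. It gives $f(y_n)-f_\star\le C(1+\sqrt{C_3})\eta^2J^2\le H$ for large $C_3$, so $\tau>T$. The total failure probability is $2de^{-d\Lambda}\le2e^{-\Lambda}<\delta$.

Fix $i$, drop it from the notation, and put $\ell_t=\log(1+z_t^2)$. Since $1+z_t^2\ge\beta_2(1+z_{t-1}^2)+\nu g_t^2$,

$$\nu u_t^2\le\min\{1,\ \ell_t-\ell_{t-1}+2\theta\}.$$

For any $\ell\ge0$, the increment of $\min\{\ell_t,\ell+1\}$ is thus at least $\nu u_t^2\mathbf 1\{\ell_{t-1}\le\ell\}-2\theta$. Summing gives, on every path,

$$\sum_{t<T:\ \ell_{t-1}\le\ell}u_t^2\le CT+(\ell+1)/\nu.\tag{A.11}$$

*Times $t<n$ with $\ell_{t-1}\le12\omega$.* By (A.11), $\sum u_t^2\le CT$ over these times. Let $\varphi(g)=gS(\sqrt{\bar z_t^2+\nu g^2})$. This function is odd and increasing, and $\varphi(g)/g$ is nonincreasing for $g>0$. Also $|\varphi(g_t)|\le\min\{|g_t|,2|u_t|\}$. Put

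$$w=T/J\le\nu^{-1/2},\qquad X_t=\min\{-h_t\varphi(g_t),Gw\},\qquad \lambda=\omega/(4Gw).$$

The truncation acts only when $|\varphi(g_t)|>w$, and then $-h_t\varphi(g_t)\le4Gu_t^2/w$. So (A.3) gives $h_t\Delta y_t\le\eta X_t+C\eta Gu_t^2/w$. The last terms sum to at most $C\eta GJ$.

We next show that $\mathbb E_te^{\lambda X_t}\le e^{\lambda\sigma^2}$. Note that $Gw\ge\eta T=b/\nu$ and $e^{\lambda X_t}\le\nu^{-1/4}$.

If $|h_t|\le\nu^{-1/4}$, then $\lambda X_t\le C\omega\nu^{1/4}\le1$ and $(X_t)_+\le(-h_tg_t)_+\le\xi_t^2/4$. The claim follows from $e^x\le1+2x_+$ for $x\le1$.

Otherwise assume $h_t>\nu^{-1/4}$ by symmetry, and put $\kappa=\min\{1,\lambda h_t\varphi(h_t/2)\}$. The event $|\xi_t|\le h_t/2$ has conditional probability at least $1/2$. On it, $e^{\lambda X_t}\le e^{-\kappa}\le1-\kappa/2$. On its complement, $\varphi(-g_t)\le\varphi(|\xi_t|)\le\varphi(h_t/2)\cdot4\xi_t^2/h_t^2$, and therefore

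$$e^{\lambda X_t}-1\le\nu^{-1/4}\min\{1,\lambda(X_t)_+\}\le4\nu^{-1/4}\kappa\,\xi_t^2/h_t^2.$$

Hence $\mathbb E_te^{\lambda X_t}\le1-\kappa/4+4\sigma^2\nu^{1/4}\kappa\le1$.

Except with probability $e^{-d\Lambda}$, it follows that $\sum X_t\le\sigma^2T+d\Lambda/\lambda\le\sigma^2T+4GJ$. These times therefore contribute at most the right side of (A.10).

*Times $t<n$ with $\ell_{t-1}>12\omega$.* By (A.3) it suffices to show $\sum|u_t|\le CJ$. Call such a time *marked* if $|u_t|>\sqrt\nu$. Unmarked times contribute at most $T\sqrt\nu\le J$.

By (A.5) and $(1+z_t)^2\ge e^{\ell_{t-1}}/2$, a mark has conditional probability at most $C\nu^{-4}e^{-\ell_{t-1}}$. Thus

$$\mathbb E_t\exp\big(\tfrac12\ell_{t-1}\mathbf 1\{t\text{ marked}\}\big)\le1+C\nu^2\le e^\nu.$$

Except with probability $e^{-d\Lambda}$, we get $\sum_{\text{marked}}\ell_{t-1}\le2(\nu T+d\Lambda)\le2\omega k$.

Group the marked times by $\ell_{t-1}\in(\ell,2\ell]$, where $\ell=12\omega2^j$ and $j\ge0$. Group $j$ has at most $2\omega k/\ell$ members, so at most $C\log(eT)$ groups are nonempty. By Cauchy–Schwarz and (A.11), group $j$ contributes at most $C(2^{-j/2}J+\sqrt{\omega k/\nu})$. Since $\log(eT)\sqrt{\omega/\nu}\le C\sqrt T$, the total is at most $CJ$. ∎

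### A.5 Lower bounds

All instances use one coordinate. The other coordinates have zero gradient and zero noise. For $G>0$ take

$$f(x)=\int_0^x\min\{G,Lr_+\}\,dr,\qquad x_0=\sqrt{2\Delta_0/L},\qquad g_t=f'(x_t)+\mathbb E\zeta_t-\zeta_t,$$

where the $\zeta_t$ are i.i.d. with $\mathbb E\zeta_t^2\le\sigma^2$. Assumptions 1–3 hold with $f_\star=0$. An instance with $\mathbb P(\mathcal G_T\ge r)>\delta$ proves $Q_T(\delta)\ge r$. Note also that $Q_T$ is nonincreasing.

Write $G_0=Lx_0/2$, $G_+=G+\sigma$ and $D_t=1+z_t$. If $\zeta_t\ge0$, then $M_t\le G_+-(1-\beta_1)\zeta_t$. Moreover $D_{t+j}\ge\max\{1,e^{-\theta j}D_t\}$. For nonnegative $\zeta_t$ and $j\ge1$, this gives

$$x_{t+j}-x_t\ge-\eta G_+j,\qquad x_{t+j}-x_t\ge\frac\eta{D_t}\big[(1-\beta_1)\zeta_t-G_+je^{\theta j}\big].\tag{A.12}$$

Below, $B_t$ denotes i.i.d. Bernoulli variables of mean $p$, and $\chi=\sigma/\sqrt p$.

**Lemma A.5 (Speed and bias).** *Every tuning satisfies $Q_T(1/2)\ge c\big(\nu+\min\{1,1/(\eta T)\}\big)$.*

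*Proof.* Without noise and with $G=G_0$, each step has length at most $\eta G_0$. So $f'(x_t)=G_0$ for $t\le1/(L\eta)$, which gives the second term.

For the first term, take $p=c_0\nu$, $G=\sigma\sqrt p/2$ and $\zeta_t=-\chi B_t$. For small $c_0$ we have $p\le1/2$ and $G\le Lx_0$. As long as $x_t\ge x_0$, the sample is $g_t=-G+\chi B_t$. Sample means form a reverse martingale, so Doob's inequality shows that with probability at least $3/4$,

$$\sum_{t<n}B_t\le4pn\qquad\text{for all }n\le T.$$

On this event we prove $x_n\ge x_0$ by induction. Suppose it holds at all earlier times. Then $\sum_{t<n}V_t\le nv+\sum_{t<n}g_t^2\le n(v+5\sigma^2)$. Jensen's inequality gives $\sum_{t<n}1/D_t\ge c'n$, with $c'$ independent of $c_0$. Moreover,

$$M_t\le-(1-\beta_1)G+(1-\beta_1)\chi\sum_{j\le t}\beta_1^{t-j}B_j.$$

If $B_j=1$, then $D_t\ge\sqrt\nu\,\beta_2^{(t-j)/2}\chi/2$ for $t\ge j$. Each spike therefore contributes at most $4/\sqrt\nu$ to $\sum_{t<n}M_t/D_t$. Hence

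$$x_n-x_0\ge\eta n\sqrt p\,\big[(1-\beta_1)c'\sigma/2-16\sqrt{c_0}\big]\ge0$$

for small $c_0$. On the event, $\mathcal G_T=G^2=c_0\sigma^2\nu/4$. ∎

**Lemma A.6 (Stalling).** *Let $\delta\le1/2$. If $\delta\le T^{-3}$, or if the tuning is balanced, then $Q_T(\delta)\ge c\alpha$.*

*Proof.* Take $G=G_0$ and a small constant $\delta_0$. Suppose first that $\delta\ge\delta_0$. If $\delta\le T^{-3}$, then $T\le C$ and $\mathcal G_T\ge G_0^2/T$ suffices. If the tuning is balanced, then $\alpha\le C\min\{1,1/(\eta T)\}$ and Lemma A.5 suffices. So assume $\delta<\delta_0$, and take $\zeta_t=\chi B_t$.

If $\delta\le T^{-3}$, let $p=2\delta$ and consider the event $B_0=1$. For $j\le\min\{T,\log(1/\delta)/(12\theta)\}$ we have $je^{\theta j}\le\delta^{-5/12}$, whereas $\chi=\sigma/\sqrt{2\delta}$. By (A.12), $x_j\ge x_0$ for all these $j$. Thus $\mathcal G_T\ge c\alpha$.

If the tuning is balanced, let $n_0=\lceil x_0/(4\eta G_+)\rceil$ and $p=4\delta/n_0$. Continue the recursion beyond $T$ if necessary. By (A.12), $x_t\ge3x_0/4$ for all $t<n_0$. With probability at least $1-e^{-4\delta}>\delta$, some $t<n_0$ has $B_t=1$. Then $D_t\ge\sqrt\nu\chi/2\ge c/\sqrt\delta$, because $\chi\ge2G_+$ and $\nu n_0\ge c$.

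For $j\le\log(1/\delta)/(8\theta)$ we have $je^{\theta j}\le\theta^{-1}e^{2\theta j}\le\theta^{-1}\delta^{-1/4}$. So (A.12) gives

$$x_{t+j}\ge x_t-C(\eta/\theta)\delta^{1/4}\ge x_0/2.$$

The gradient thus equals $G_0$ at all times up to $\log(1/\delta)/(8\theta)$. ∎

**Lemma A.7 (Climbing, then stalling).** *In this lemma let $\theta$ be any number in $[1-\beta_2,1/2]$. Put $\nu=\theta/\epsilon^2$ and define $\omega,s,\alpha$ by (6). Suppose that $a/\sqrt T\le\nu\le\nu_0$, $\eta\ge b/(\nu T)$, $s^2\ge\nu$ and $\Lambda\le T$. Then*

$$Q_T(\delta)\ge c\Big(\alpha+\min\Big\{1,\frac1{\eta T}\Big\}\Big)\frac{\min\{s,s^2\}}\nu.$$

*Proof.* Inequalities (A.12) remain valid for this $\theta$. Take $G^2=\min\{s,s^2\}/\nu$, so that $1\le G\le1/\nu$. The ratio $\Lambda/\omega\ge\nu^{3/2}T\ge a^2\nu^{-1/2}$ is as large as needed. Put

$$k=\Big\lfloor\frac\Lambda{28\omega}\Big\rfloor\asymp s\nu T,\qquad m=\Big\lfloor\min\Big\{\frac1\theta,\frac T{2k}\Big\}\Big\rfloor\ge1,\qquad n=km\le\frac T2.$$

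Let $\chi_1=\nu^{-3}$ and $\chi_2=e^{\Lambda/8}>\chi_1$. Let $\zeta_t=\chi_j$ with probability $p_j=\sigma^2/(2\chi_j^2)$ for $j=1,2$, and $\zeta_t=0$ otherwise.

Consider the event that $\zeta_t=\chi_1$ at times $0,m,\dots,(k-1)m$, that $\zeta_n=\chi_2$, and that $\zeta_t=0$ at all other $t<T$. Its negative log-probability is at most

$$7\omega k+(\Lambda/4+C)+4p_1T\le\Lambda/2+C+C\nu^{9/2}\Lambda<\Lambda-1.$$

Its probability therefore exceeds $\delta$. We work on this event.

Since $(1-\beta_2)m\le1$, we have $(1-\beta_2)/(1-\beta_2^m)\le2/m$. At each of the first $k$ spike times $t$, it follows that

$$V_t\le v+G_+^2+2\chi_1^2/m\le3\chi_1^2/m,\qquad D_t\le3\chi_1/(\epsilon\sqrt m).$$

The last bound uses $\chi_1/(\epsilon\sqrt m)\ge\chi_1\sqrt\nu\ge1$. Also $G_+me^{\theta m}\le C\nu^{-2}\le(1-\beta_1)\chi_1/2$. By (A.12), each block of $m$ steps moves the iterate right by at least $c\eta\epsilon\sqrt m$. Hence

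$$x_n\ge c\eta\epsilon k\sqrt m\ge c\eta\sqrt{\min\{k^2/\nu,\ \epsilon^2kT\}}\ge cG.$$

For $j\le\Lambda/(32\theta)$ we have $G_+je^{\theta j}\le C\nu^{-2}e^{\Lambda/16}\le(1-\beta_1)\chi_2$, so $x_{n+j}\ge x_n$. For $j\le c/\eta$, the first bound in (A.12) and $G_+\le CG$ give $x_{n+j}\ge x_n/2$. Thus $f'(x_t)\ge cG$ for at least $\min\{T/2,\max\{\Lambda/(32\theta),c/\eta\}\}$ indices $t<T$. ∎

### A.6 Completion of the proofs

**Proof of Theorem 2.** We begin with the upper bound. If $\nu>\nu_0$, then (A.5) gives $\mathcal G_T\le C$, while $\Phi\ge\nu_0$.

If $\nu\le\nu_0$ and $s\le s_0$, then (A.9) gives $\mathcal G_T\le C(\Gamma+\alpha H)$ with probability at least $1-\delta$. Moreover,

$$\frac{\nu\sqrt H}\epsilon\le C\Big(\nu+\frac{s\sqrt\nu}\epsilon\Big)\le C(\nu+\alpha),$$

because $s\sqrt\nu/\epsilon=\Lambda/(\sqrt\theta\,T\omega)$ is at most both $\Lambda/(\theta T)$ and a constant. Hence $\mathcal G_T\le C(\nu+\alpha)H\le C\Phi$.

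If $s>s_0$ and the offset is fixed, then $\alpha\ge c$ and $\min\{s,s^2\}\ge c(1+s)$. Lemma A.4 gives the bound.

For the lower bound, Lemmas A.5 and A.6 give $Q_T(\delta)\ge c(\nu+\alpha)$. This suffices when $s^2<\nu$ or $\nu>\nu_0$, since the second factor of $\Phi$ is then bounded for $\Lambda\le T$. Otherwise apply Lemma A.7 with $1/(\eta T)=\nu/b$. ∎

**Proof of Theorem 1 and Proposition 1.** Here $\nu=a/\sqrt T$ and $\omega\asymp\log(eT)$. The hypothesis on $\Lambda$ gives $s^2\le C\nu$ and $\alpha\asymp\Lambda/(\epsilon^2\sqrt T)$. Lemmas A.5 and A.6 give the lower bound.

For bounded $T$, all upper bounds follow from (A.5). For larger $T$ we have $\nu\le\nu_0$, $s\le s_0$, $H\le C$ and $\Gamma\le C/\sqrt T$. Then (A.9) is part 1 of Proposition 1, and it implies the upper bound in Theorem 1.

For part 2, apply Lemma A.3 again with $R=A\nu$, so that $r_t=R$ for every $t$. The number of high times exceeds the number of low times by at most $16\Lambda/\theta$, which is at most $T/2$ for large $T$. At least $\lceil T/4\rceil$ times are therefore low, including all the selected ones. Now use (A.8) and (A.2). The total failure probability is at most $3e^{-2\Lambda}<\delta$. ∎

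**Proof of Corollary 2.** We have $\Phi\le C(\Lambda/\sqrt T+\min\{s,s^2\}/\nu)$, and $\Lambda\le\Lambda^{3/2}\le C\Lambda^2/\log^2(e\Lambda)$. If $\Lambda\le T$, use $s^2/\nu\le C\Lambda^2/(\sqrt T\log^2(eT))$. If $\Lambda>T$, use $s/\nu\le C\Lambda\le C\Lambda^{3/2}/\sqrt T$. ∎

**Proof of Theorem 3.** Lemmas A.5 and A.6 give $\theta\le C\epsilon^2Q_T(1/2)$ and

$$Q_T(\delta)\ge c\Big(\frac\theta{\epsilon^2}+\min\Big\{1,\frac\Lambda{\theta T}\Big\}\Big).$$

Substitution gives the first bound in part 1, and the arithmetic–geometric mean inequality gives the second.

For part 2, apply the hypothesis at $\delta=1/2$. By Lemma A.5 there is $a>0$, depending also on $F(\log 2e)$, such that for large $T$,

$$(1-\beta_2)/\epsilon^2\le a/\sqrt T,\qquad \eta\ge1/(a\sqrt T).$$

Given a large $\Lambda$, take $T=\lceil(\Lambda/\log\Lambda)^2\rceil$. Apply Lemma A.7 with $\nu=a/\sqrt T$ and $b=1$. Here $\Lambda\le T$, $s\asymp1$ and $\alpha=1$, so $Q_T(\delta)\ge c\sqrt T$. Therefore $F(\Lambda)\ge cT\ge c\Lambda^2/\log^2\Lambda$. ∎
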